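# Necessary and sufficient control conditions for a simultaneous iterative algorithm for the split equality fixed-point problem of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the anchored simultaneous algorithm of Wang and Kim converges on all solvable split equality fixed-point problems for two demicontractive mappings. As in their theorem, demiclosedness is assumed, and the three relaxation weights stay a fixed distance below their upper limits. Consider the condition that the iterations split into blocks on which each weight has sum at least one, while the block sums of the anchor coefficients tend to zero. This condition is necessary and sufficient for weak convergence on all such problems. Together with nonsummability of the anchor coefficients, it is necessary and sufficient for strong convergence to the minimum-norm solution. The weights may vanish, and the three steps may be interleaved in any order compatible with the condition. No compactness or error bound is used. An example with eight mappings shows that the multiple-sets analogue is false.

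**Keywords:** Split equality fixed-point problem, demicontractive mapping, strong convergence, unrestricted iteration.

**2020 MSC:** 47H09, 47H10, 47J25, 65K10.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces. The split feasibility problem of Censor and Elfving [6] asks for a point of one closed convex set whose image under a bounded linear operator lies in another. Censor and Segal [7] replaced the two sets by fixed point sets. Moudafi [14] allowed a linear operator on each side, which gives the split equality fixed-point problem (SEFP):
$$\text{Find } x\in F(U),\ y\in F(T)\ \text{ such that }\ Ax=By. \tag{1.1}$$
Here $U:H_1\to H_1$ and $T:H_2\to H_2$ are mappings, and $A:H_1\to H_3$, $B:H_2\to H_3$ are bounded and linear. We write $\Omega$ for the solution set.

Moudafi and Al-Shemas [15] proposed a weakly convergent simultaneous method for (1.1). To obtain strong convergence, Wang and Kim [19] inserted an anchor step of Halpern type. Their algorithm is the case $f=0$ of
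$$\begin{cases}
u_k=x_k-\gamma_kA^*(Ax_k-By_k),\\
v_k=y_k+\gamma_kB^*(Ax_k-By_k),\\
(w_k,p_k)=(1-t_k)(u_k,v_k)+t_kf(u_k,v_k),\\
x_{k+1}=\alpha_kw_k+(1-\alpha_k)Uw_k,\\
y_{k+1}=\beta_kp_k+(1-\beta_k)Tp_k,
\end{cases}\tag{1.2}$$
where $f$ is a contraction of $H_1\times H_2$. They assumed that $U,T$ are $\mu$- and $\nu$-demicontractive, that $I-U$ and $I-T$ are demiclosed at the origin, and that $\Omega\ne\emptyset$. Their Theorem 3.2 gives strong convergence to the minimum-norm solution if $t_k\to0$, $\sum t_k=\infty$ and, for some $\epsilon>0$,
$$\epsilon<\gamma_k<\frac{2}{\|A\|^2+\|B\|^2}-\epsilon,\qquad \mu+\epsilon<\alpha_k<1-\epsilon,\qquad \nu+\epsilon<\beta_k<1-\epsilon. \tag{1.3}$$

Related work treats step sizes that avoid operator norms [21], viscosity terms and finite families [18], and Lipschitz quasi-pseudocontractive mappings [8, 20]. For a single averaged nonexpansive mapping, Suzuki [17] showed that $t_k\to0$ and $\sum t_k=\infty$ are the exact conditions for Halpern-type convergence.

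We call $\gamma_k$, $1-\alpha_k$ and $1-\beta_k$ the *weights*. The usual proofs need the three residuals to be small at nearly the same iterate. This follows when the weights are bounded below, or when each operator recurs after boundedly many steps, as in [5]. Unbounded gaps are commonly handled by bounded regularity [2], by random activation [10], or by storing all earlier cuts (cf. [9]).

Without such devices one meets the problem of unrestricted iterations. Amemiya and Ando [1] proved weak convergence for projections onto finitely many subspaces, and Dye and Reich [11] for metric projections onto three closed convex sets; see also [3]. These theorems concern nonexpansive operators, whereas demicontractive mappings need not be continuous.

In this paper we show that, below the upper limits of the weights, convergence of (1.2) is governed by one condition:

**(C)** There are integers $0=N_0<N_1<\cdots$ such that the blocks $B_j=\{k:N_j\le k<N_{j+1}\}$ satisfy
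$$\sum_{k\in B_j}\gamma_k\ge1,\qquad \sum_{k\in B_j}(1-\alpha_k)\ge1,\qquad \sum_{k\in B_j}(1-\beta_k)\ge1,\qquad \tau_j:=\sum_{k\in B_j}t_k\to0 .$$

Nothing is required about the lengths of the blocks or the order of the steps inside them. Theorem 3.3 proves sufficiency under the assumptions of [19] on the mappings. Theorem 3.4 proves necessity for convergence on the whole class of problems. Proposition 3.7 shows that sufficiency depends on the structure of (1.1).

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $\omega_w(z_k)$ is the set of weak cluster points of $\{z_k\}$. The metric projection onto a nonempty closed convex set $C$ satisfies
$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\qquad y\in C. \tag{2.1}$$

**Definition 2.1.** Let $S$ be a self-mapping of a real Hilbert space $H$ whose fixed point set $F(S)$ is nonempty.

(i) $S$ is *$\mu$-demicontractive*, where $\mu<1$, if $\|Sx-q\|^2\le\|x-q\|^2+\mu\|x-Sx\|^2$ for all $x\in H$ and $q\in F(S)$. Equivalently,
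$$2\langle x-Sx,\,x-q\rangle\ge(1-\mu)\|x-Sx\|^2. \tag{2.2}$$

(ii) $S$ is *firmly quasi-nonexpansive* if it is $(-1)$-demicontractive.

(iii) $I-S$ is *demiclosed at the origin* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

**Remark 2.2.** If $S$ is $\mu$-demicontractive and a point $q$ satisfies (2.2) for all $x$, then taking $x=q$ gives $Sq=q$. Hence $F(S)$ is an intersection of closed convex sets, and so is closed and convex.

**Lemma 2.3.** *Let $\theta\in(0,1)$, $c_k\in[0,1-\theta]$, $t_k\in[0,1)$ and $e_k\in[0,1]$. Suppose that*
$$e_{k+1}\ge(1-c_k)\big((1-t_k)e_k+t_k\big),\qquad k\ge0. \tag{2.3}$$
*Then, for $m<n$,*
$$e_n\ge\exp\Big(-\frac1\theta\sum_{k=m}^{n-1}c_k\Big)\Big[1-(1-e_m)\exp\Big(-\sum_{k=m}^{n-1}t_k\Big)\Big].$$

*Proof.* Induction on $n$ gives $e_n\ge\prod_{k=m}^{n-1}(1-c_k)\cdot\big[1-(1-e_m)\prod_{k=m}^{n-1}(1-t_k)\big]$. Now use $1-c_k\ge \exp(-c_k/\theta)$ and $1-t_k\le \exp(-t_k)$. □

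## 3. Main results

Give $H^*=H_1\times H_2$ the product inner product and define $K(x,y)=Ax-By$. Then $\|K\|^2\le\|A\|^2+\|B\|^2$. For a sequence generated by (1.2), put
$$z_k=(x_k,y_k),\qquad \zeta_k=(u_k,v_k),\qquad \xi_k=(w_k,p_k).$$
We use the following assumptions.

**(A1)** $U$ is $\mu$-demicontractive, $T$ is $\nu$-demicontractive, $I-U$ and $I-T$ are demiclosed at the origin, $\Omega\neq\emptyset$, and $f$ is a contraction with constant $\kappa\in[0,1)$.

**(A2)** There is $\epsilon>0$ such that, for all $k$,
$$t_k\in[0,1),\quad \alpha_k\in[\mu+\epsilon,1],\quad \beta_k\in[\nu+\epsilon,1],\quad \gamma_k\ge0,\quad \gamma_k\|K^*Kz_k\|^2\le(2-\epsilon)\|Kz_k\|^2 .$$

The last inequality holds whenever $\gamma_k\|K\|^2\le2-\epsilon$. In Lemmas 3.1 and 3.2 and in Theorem 3.3, the parameters may depend on the iterates.

By Remark 2.2, $\Omega$ is closed and convex. Let $z^*$ be the fixed point of the contraction $P_\Omega f$. For $f=0$ it is the minimum-norm solution.

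To each of the three steps we attach a set, a weight, a residual and a move:

| $i$ | $C_i$ | $a_k^i$ | $r_k^i$ | $d_k^i$ |
|---|---|---|---|---|
| $0$ | $\ker K$ | $\gamma_k$ | $\lVert Kz_k\rVert$ | $-\gamma_kK^*Kz_k$ |
| $1$ | $F(U)\times H_2$ | $1-\alpha_k$ | $\lVert w_k-Uw_k\rVert$ | $(1-\alpha_k)(Uw_k-w_k,\,0)$ |
| $2$ | $H_1\times F(T)$ | $1-\beta_k$ | $\lVert p_k-Tp_k\rVert$ | $(1-\beta_k)(0,\,Tp_k-p_k)$ |

Thus $\Omega=C_0\cap C_1\cap C_2$. One passes from $z_k$ to $z_{k+1}$ by making, in order, the move $d_k^0$, the anchor move $\xi_k-\zeta_k$, and the moves $d_k^1$ and $d_k^2$. Put $E_k=\sum_{i=0}^2a_k^i(r_k^i)^2$. By (A2) there is a constant $c$ with
$$\|d_k^i\|\le c\,a_k^ir_k^i,\qquad \|d_k^i\|^2\le c\,a_k^i(r_k^i)^2. \tag{3.1}$$

**Lemma 3.1.** *Assume (A1) and (A2).*

(i) *The move $d_k^i$ decreases the squared distance to each point of $C_i$ by at least $\epsilon a_k^i(r_k^i)^2$.*

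(ii) *There are constants $R,M_0$ such that $z_k,\zeta_k,\xi_k$ lie within distance $R$ of $z^*$ and $\|\xi_k-\zeta_k\|\le M_0t_k$.*

(iii) *There are a constant $M$ and numbers $D_k\ge\epsilon E_k+t_k$ such that*
$$\sum_{k=m}^{n-1}D_k\le4R^2+M\sum_{k=m}^{n-1}t_k\qquad(m<n), \tag{3.2}$$
*and with the following property. If $m_j\le n_j$ and $\sum_{k=m_j}^{n_j-1}D_k\to0$, then*
$$\|z_{m_j}-q\|^2-\|z_{n_j}-q\|^2\to0\qquad\text{for every } q\in\Omega\cap\omega_w(z_k). \tag{3.3}$$

*Proof.* (i) For $q\in C_0$,
$$\|\zeta_k-q\|^2=\|z_k-q\|^2-2\gamma_k\|Kz_k\|^2+\gamma_k^2\|K^*Kz_k\|^2\le\|z_k-q\|^2-\epsilon\gamma_k\|Kz_k\|^2 .$$
For $x\in F(U)$, (2.2) gives
$$\|x_{k+1}-x\|^2\le\|w_k-x\|^2-(1-\alpha_k)(\alpha_k-\mu)\|w_k-Uw_k\|^2 .$$
The move $d_k^2$ is treated in the same way.

(ii) By (i), $\|\zeta_k-z^*\|\le\|z_k-z^*\|$ and
$$\|z_{k+1}-z^*\|\le\|\xi_k-z^*\|\le\big(1-(1-\kappa)t_k\big)\|z_k-z^*\|+t_k\|f(z^*)-z^*\| .$$
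So we may take $R=\max\{\|z_0-z^*\|,\|f(z^*)-z^*\|/(1-\kappa)\}$ and $M_0=\sup_k\|f(\zeta_k)-\zeta_k\|$.

(iii) Let $\Omega_0=\{z^*\}\cup(\Omega\cap\omega_w(z_k))$. This set lies within distance $R$ of $z^*$. It is separable, because $\omega_w(z_k)$ lies in the closed linear span of the iterates. With $M=4RM_0+1$, parts (i) and (ii) give
$$D_k(q):=\|z_k-q\|^2-\|z_{k+1}-q\|^2+Mt_k\ge\epsilon E_k+t_k,\qquad q\in\Omega_0 .$$
Choose a dense sequence $\{q_l\}_{l\ge1}$ in $\Omega_0$, with repetitions allowed, and put $D_k=\sum_{l\ge1}2^{-l}D_k(q_l)$. Then $D_k\ge\epsilon E_k+t_k$, and (3.2) follows by telescoping.

Since $0\le D_k(q_l)\le2^lD_k$ and $t_k\le D_k$, (3.3) holds for each $q=q_l$. The expression in (3.3) is $4R$-Lipschitz in $q$. Hence (3.3) holds on all of $\Omega_0$. □

The next lemma is the main step. Selecting the first or last use of an operator and comparing weak limits is a device from the theory of unrestricted iterations [1, 3, 11]. Here it is combined with two features of (1.1): the mappings $U$ and $T$ change different coordinates, and the coupling move is orthogonal to $C_0$.

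**Lemma 3.2.** *Assume (A1) and (A2). Let $m_j<m_j'<n_j$ and $m_j\to\infty$. Suppose that each of the three weights has sum at least $1$ over $[m_j,m_j')$ and over $[m_j',n_j)$, and that*
$$\sum_{k=m_j}^{n_j-1}D_k\to0 .$$
*Then $\xi_{m_j}-z_{m_j}\to0$, and every weak cluster point of $\{z_{m_j}\}$ belongs to $\Omega$.*

*Proof.* Let $I_j=[m_j,n_j)$ and $\sigma_j=\sum_{k\in I_j}E_k$. Then $\sigma_j\to0$ and $\sum_{k\in I_j}t_k\to0$. Hence the total length of the anchor moves in $I_j$ tends to zero. By (3.1), so does $\max_{k\in I_j}\|d_k^i\|$ for each $i$. In particular, $\xi_k-z_k\to0$ uniformly for $k\in I_j$.

Put $\eta_j=\sigma_j^{1/3}+1/j$, and call $k\in I_j$ *$i$-small* if $r_k^i\le\eta_j$. Summing over the indices of $I_j$ that are not $i$-small, we obtain
$$\sum a_k^i\le\sigma_j/\eta_j^2\to0,\qquad \sum\|d_k^i\|\le c\,\sigma_j/\eta_j\to0. \tag{3.4}$$
So, for large $j$, both $[m_j,m_j')$ and $[m_j',n_j)$ contain an $i$-small index for every $i$.

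Pass to a subsequence along which $z_{m_j}$ converges weakly. A *mark* is a sequence $k=(k_j)$ with $k_j\in I_j$. Only finitely many marks are used below. After further extractions we may therefore assume that each has a weak limit
$$z_{k_j}\rightharpoonup z[k]=(x[k],y[k]),$$
and that each alternative below is decided in the same way for all $j$. We must show that $z[m]\in\Omega$.

If $k$ is $i$-small, then $z[k]\in C_i$. For $i=0$ this follows from the weak continuity of $K$. For $i=1,2$ it follows from demiclosedness and $\xi_{k_j}-z_{k_j}\to0$.

For marks $k\le l$, say that $i$ is *silent* between $k$ and $l$ if, for every $j$, no index strictly between $k_j$ and $l_j$ is $i$-small. In that case, (3.4) and $\|d^i_{k_j}\|\to0$ show that the total length of the moves $d_n^i$, $k_j\le n<l_j$, tends to zero. We have three rules.

**(a)** *If $0$ and $1$ are silent, then $x[k]=x[l]$. If $0$ and $2$ are silent, then $y[k]=y[l]$.*

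Indeed, $d^2_n$ does not change the first coordinate, and $d^1_n$ does not change the second.

**(b)** *If $1$ and $2$ are silent and $z[k],z[l]\in C_0$, then $z[k]=z[l]$.*

Indeed, every $d_n^0$ lies in $C_0^\perp$, so $z[l]-z[k]\in C_0\cap C_0^\perp$.

**(c)** *If $z[l]\in\Omega$, and $z[k]\in C_i$ for each $i$ that is not silent, then $z[k]=z[l]$.*

To see this, put $p=z[k]$ and $q=z[l]\in\Omega\cap\omega_w(z_k)$. By Lemma 3.1(i), the moves that are not silent do not increase the distance to $p$. The remaining moves have total length $o(1)$. Therefore
$$\|z_{l_j}-p\|^2-\|z_{k_j}-p\|^2\le o(1).$$
By (3.3), $\|z_{l_j}-q\|^2-\|z_{k_j}-q\|^2\to0$. Subtracting gives $2\langle z_{l_j}-z_{k_j},\,q-p\rangle\le o(1)$. In the limit, $\|q-p\|^2\le0$.

Now let $k$ be the first $0$-small index in $I_j$. Since $k_j<m_j'$, it is followed by $1$-small and by $2$-small indices.

*Step 1: $z[k]$ belongs to $C_0\cap C_1$ or to $C_0\cap C_2$.* Let $h$ be the first index $\ge k$ that is $1$-small or $2$-small. By symmetry we may suppose that it is $1$-small. Let $k'$ be the last $0$-small index in $[k,h]$. Rule (b) gives $z[k]=z[k']$, and rule (a) gives $x[k']=x[h]\in F(U)$. Thus $z[k]\in C_0\cap C_1$.

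*Step 2: $z[k]\in\Omega$.* Let $l$ be the first $2$-small index $\ge k$, and let $s$ be the last $0$-small index in $[k,l]$. Then $z[s]\in C_0$, and $y[s]=y[l]\in F(T)$ by (a).

Let $g$ be the last $1$-small index in $[k,s]$, with $g=k$ if there is none. In either case $x[g]\in F(U)$; the second case uses Step 1. Let $g'$ be the first $0$-small index in $[g,s]$. Between $g$ and $g'$ the indices $0$ and $1$ are silent, so $x[g']=x[g]$ by (a). Between $g'$ and $s$ the indices $1$ and $2$ are silent, so $z[g']=z[s]$ by (b). Hence $x[s]\in F(U)$, and $z[s]\in\Omega$.

Finally, $2$ is silent between $k$ and $s$, and $z[k]\in C_0\cap C_1$. Rule (c) gives $z[k]=z[s]\in\Omega$.

*Step 3: $z[m]=z[k]$.* Between $m$ and $k$ the index $0$ is silent. Let $h'$ be the first $1$-small index in $[m,k]$, with $h'=k$ if there is none. Then $x[h']\in F(U)$, and (a) gives $x[m]=x[h']$. Likewise $y[m]\in F(T)$. So $z[m]\in C_1\cap C_2$, and (c) gives $z[m]=z[k]\in\Omega$. □

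**Theorem 3.3.** *Assume (A1), (A2) and (C), and let $\{z_k\}$ be generated by (1.2).*

(i) *If $\sum t_k<\infty$, then $\{z_k\}$ converges weakly to a point of $\Omega$.*

(ii) *If $\sum t_k=\infty$, then $\{z_k\}$ converges strongly to $z^*=P_\Omega f(z^*)$.*

*Proof.* Put $\Delta_j=\sum_{k=N_j}^{N_{j+3}-1}D_k$. For $k\in B_j$, each weight has sum at least $1$ over $[k,N_{j+2})$ and over $[N_{j+2},N_{j+3})$. Lemma 3.2 therefore gives the following statement.

$(*)$ *If $j_n\to\infty$, $k_n\in B_{j_n}$ and $\Delta_{j_n}\to0$, then all weak cluster points of $\{z_{k_n}\}$ and of $\{\xi_{k_n}\}$ lie in $\Omega$.*

**Case I.** Suppose that $\sum t_k<\infty$. By (3.2), $\sum D_k<\infty$. Hence $\Delta_j\to0$, and $(*)$ gives $\omega_w(z_k)\subset\Omega$.

By (3.3), $\{\|z_k-q\|^2\}$ is a Cauchy sequence for every $q\in\omega_w(z_k)$. We conclude by Opial's argument [16]. For $q,q'\in\omega_w(z_k)$, the sequence $\langle z_k,q-q'\rangle$ converges. Its limit equals both $\langle q,q-q'\rangle$ and $\langle q',q-q'\rangle$, so $q=q'$. As $\{z_k\}$ is bounded, it converges weakly.

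**Case II.** Suppose that $\sum t_k=\infty$. Put
$$\Gamma_k=\|z_k-z^*\|^2,\qquad \psi_k=\langle f(z^*)-z^*,\,\xi_k-z^*\rangle,\qquad b=1-\kappa .$$
Write
$$\xi_k-z^*=\big[(1-t_k)(\zeta_k-z^*)+t_k(f(\zeta_k)-f(z^*))\big]+t_k(f(z^*)-z^*).$$
The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ and Lemma 3.1(i) yield
$$\Gamma_{k+1}\le(1-bt_k)\Gamma_k+2t_k\psi_k. \tag{3.5}$$

Fix $\delta>0$. There are $\eta>0$ and $j_0$ such that $\psi_k\le\delta$ whenever $j\ge j_0$, $k\in B_j$ and $\Delta_j\le\eta$. Otherwise $(*)$ would produce $q\in\Omega$ with $\langle f(z^*)-z^*,q-z^*\rangle\ge\delta$, contrary to (2.1). With $L=\sup_k|\psi_k|/\eta$ we obtain
$$\psi_k\le\delta+L\Delta_j\qquad(k\in B_j,\ j\ge j_0). \tag{3.6}$$

Fix also $S>0$. For large $n$, let $i=i(n)$ be the largest integer such that $N_i<n$ and $\sum_{k=N_i}^{n-1}t_k\ge S$. Then $i(n)\to\infty$. Put $\bar\tau_i=\sup_{j\ge i}\tau_j$. Iterating (3.5) from $N_i$ to $n$ and using (3.6), we get
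$$\Gamma_n\le e^{-bS}R^2+\frac{2\delta}{b}+2L\,\bar\tau_i\sum_{j\ge i,\ N_j<n}\Delta_j. \tag{3.7}$$

Each $D_k$ occurs at most three times in the last sum. By the maximality of $i$, the indices $k$ that occur form an interval over which $\sum t_k\le S+4\bar\tau_i$. By (3.2), the last sum in (3.7) is therefore at most
$$3\big(4R^2+M(S+4\bar\tau_i)\big).$$
Since $\bar\tau_i\to0$, it follows that $\limsup_n\Gamma_n\le e^{-bS}R^2+2\delta/b$. Letting $S\to\infty$ and $\delta\to0$ gives $\Gamma_n\to0$. □

**Theorem 3.4.** *Let $\mu,\nu\in[0,1)$ and $\Lambda,\epsilon>0$. Fix sequences*
$$t_k\in[0,1),\qquad \gamma_k\in[0,(2-\epsilon)/\Lambda],\qquad \alpha_k\in[\mu+\epsilon,1],\qquad\beta_k\in[\nu+\epsilon,1],$$
*and take $f=0$ in (1.2). Call a problem (1.1) admissible if it satisfies (A1) and $\|K\|^2\le\Lambda$.*

(i) *The iterates converge weakly to a solution, for every admissible problem and starting point, if and only if (C) holds.*

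(ii) *The iterates converge strongly to $P_\Omega(0)$, for every admissible problem and starting point, if and only if (C) holds and $\sum t_k=\infty$.*

*Proof.* Sufficiency follows from Theorem 3.3.

For necessity take $H_1=H_2=H_3=\mathbb R$. Constant mappings and the identity are $0$-demicontractive and continuous, so the following three problems are admissible. In each we start at $(0,0)$, and the solution is unique.

1. Let $A=B=0$, $U\equiv1$ and $T\equiv0$. Then $e_k=1-x_k$ satisfies (2.3), with equality, for $c_k=1-\alpha_k$.
2. Exchange the roles of $U$ and $T$. Then $e_k=1-y_k$ satisfies (2.3) for $c_k=1-\beta_k$.
3. Let $A=B=\frac12\sqrt\Lambda$, $U\equiv1$ and $T=I$. The solution is $(1,1)$. Put $c_k=\Lambda\gamma_k/4\le\frac12$. By induction $x_k,y_k\in[0,1]$, and
$$y_{k+1}\le(1-t_k)\big(y_k+c_k(1-y_k)\big).$$
So $e_k=1-y_k$ satisfies (2.3).

In each case $e_0=1$ and $c_k\le1-\theta$, where $\theta=\min\{\epsilon,\frac12\}$. Convergence to the solution forces $e_k\to0$. Lemma 2.3 with $m=0$ then shows that each weight has infinite sum.

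Put $N_0=0$, and let $N_{j+1}$ be the least integer for which all three weight sums over $[N_j,N_{j+1})$ are at least $1$. The weights are bounded. By minimality, on each block at least one of the three sums is bounded by a constant independent of $j$. For the corresponding test problem, Lemma 2.3 gives
$$e_{N_{j+1}}\ge c'\big(1-\exp(-\tau_j)\big),$$
where $c'>0$ does not depend on $j$. All three sequences $\{e_k\}$ tend to zero, so $\tau_j\to0$. This proves (C).

Finally, take $A=B=0$, $U=T=I$ and $z_0\ne0$. Then $z_n=\prod_{k<n}(1-t_k)\,z_0$. This tends to $P_\Omega(0)=0$ only if $\sum t_k=\infty$. □

**Remark 3.5.** Theorem 3.3 contains [19, Theorem 3.2]: under (1.3) and $t_k\to0$, condition (C) holds with blocks of a fixed length. It goes further in the following respects.

(i) *Long gaps.* Let $t_k=1/(k+2)$. Then (C) says that $N_{j+1}/N_j\to1$ for some blocks with weight sums at least $1$. Equivalently, for every $\delta>0$, the sum of each weight over $n\le k\le(1+\delta)n$ tends to infinity. If a weight takes only the value $0$ and one fixed positive value, this means that the wait for its next use after iteration $n$ is $o(n)$.

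(ii) *Arbitrary order.* Suppose that the weights satisfy (A2) and merely have infinite sums. Close a block as soon as all three sums reach $1$. Put $t_k=1/(j+2)$ at the last index of the $j$-th block, and $t_k=0$ elsewhere. This rule needs no knowledge of future weights, and it gives strong convergence.

(iii) *Unknown constants.* Take $\gamma_k=1-\alpha_k=1-\beta_k=(k+2)^{-1/2}$ and $t_k=1/(k+2)$. For every problem satisfying (A1), assumption (A2) holds from some index on. So this one choice converges strongly without knowledge of $\mu$, $\nu$, $\|A\|$ or $\|B\|$.

(iv) *Self-adaptive steps.* As in [21], take $\gamma_k=\rho_k\|Kz_k\|^2/\|K^*Kz_k\|^2$, and $\gamma_k=\rho_k$ if $Kz_k=0$. Here we only need $\rho_k\in[0,2-\epsilon]$. Since $\gamma_k\ge\rho_k/\max\{1,\|K\|^2\}$, it suffices to verify (C) with $\rho_k$ in place of $\gamma_k$ and then merge a fixed number of consecutive blocks.

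**Example 3.6.** The margin in $\alpha_k\ge\mu+\epsilon$ cannot simply be removed. On $\mathbb R$ take $A=B=0$, $f=0$, $T\equiv0$ and $Ux=2-x$, so that $\mu=0$. Let $\alpha_k=0$, $\beta_k=\frac12$ and $\gamma_k=1$. Let $t_k=1/(k+2)$ for even $k$ and $t_k=0$ for odd $k$. Then (C) holds and $\sum t_k=\infty$. However, $x_{k+2}=(1-t_k)x_k$ for even $k$. Thus $x_{2k}\to0$, while $F(U)=\{1\}$.

Convergence theorems for (1.1) often extend to finite families of mappings. Theorem 3.3 does not, even when $A=B=0$. The idea of passing from one basis vector to the next with little change of norm is borrowed from the counterexamples to norm convergence in [12, 13].

**Proposition 3.7.** *There exist a separable Hilbert space $H$, a point $u\in H$, firmly quasi-nonexpansive mappings $U_1,\dots,U_8$ on $H$, and a sequence*
$$x_{k+1}=U_{i(k)}\big((1-t_k)x_k+t_ku\big),\qquad t_k\in[0,1),$$
*with the following properties.*

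(i) *The $U_i$ have a common fixed point, and each $I-U_i$ is demiclosed at the origin.*

(ii) *The indices split into consecutive finite blocks, in each of which $i(k)$ takes all eight values. The block sums of $t_k$ tend to zero, and $\sum t_k=\infty$.*

(iii) *The sequence $\{x_k\}$ does not converge weakly.*

*Proof.* Call an oriented polygonal path with coloured edges *legal* if $\langle w'-w,v\rangle\ge0$ whenever $[w,w']$ is an edge and $v$ is an endpoint of an edge of the same colour. Taking $v=w$ shows that the norm does not decrease along a legal path.

*Step 1: a legal path from $e$ to a multiple of $e'$.* Let $\theta\in(0,\frac12]$, let $J\ge\theta^{-3}$ be an integer, and let $e,e',\varphi_0,\dots,\varphi_{J-1}$ be orthonormal. Put
$$s_m=1-m/J,\qquad b_0=\theta,\qquad b_{m+1}=b_m+\frac{s_m}{Jb_m}.$$
Then $b_{m+1}^2\le b_m^2+2s_m/J+(J\theta)^{-2}$. Summing gives $b_J^2\le1+3\theta$, so $b_J\le1+2\theta$.

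Choose numbers $h_m\in(0,1]$ and positive integers $n_m$, in the order $h_0,n_0,h_1,n_1,\dots$, so that, with $\delta_m=1/(Jn_m)$ and $\eta_m=\delta_m/h_m$,
$$h_m\sum_{l<m}n_l\le\frac{\theta^2}{J},\qquad n_m\eta_m^2\le\frac{\theta^2}{J}.$$
This is possible by taking $h_m$ small and then $n_m$ large. Put $\chi_m=\sum_{l>m}h_l\varphi_l$ and $\sigma_m=\sum_{l>m}h_l$.

The path begins with the edge from $e$ to $e+\theta e'$, of colour 1. For $m=0,\dots,J-1$, stage $m$ repeats $n_m$ times the following four increments, of colours 1, 2, 3 and 4 respectively:
$$\chi_m,\qquad \delta_m\Big(-e+\frac{s_m}{b_m}e'\Big)+\eta_m\varphi_m,\qquad -\chi_m+\frac{\sigma_m}{\theta}e',\qquad -\eta_m\varphi_m+\frac{\eta_m^2}{\theta}e'.$$
Zero increments are omitted. All vertices have nonnegative coordinates, and their $\varphi$-coordinates are at most $1$. During stage $m$ the $e$-coordinate is at most $s_m$, and the $e'$-coordinate is at least $b_m\ge\theta$. The path ends at $\rho e'$, where
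$$\rho=b_J+\theta^{-1}\sum_mn_m(\sigma_m+\eta_m^2)\le1+4\theta .$$

We check legality for an edge of stage $m$ and an endpoint $v$ of the same colour.

- Colour 1: these increments, like that of the initial edge, have nonnegative coordinates.
- Colour 2: if $v$ belongs to stage $m$ or a later stage, then $-\langle v,e\rangle+(s_m/b_m)\langle v,e'\rangle\ge0$. If it belongs to an earlier stage, then $\langle v,\varphi_m\rangle=h_m$, so the inner product is at least $-\delta_m+\eta_mh_m=0$.
- Colour 3: the inner product is at least $-\sigma_m+\sigma_m=0$.
- Colour 4: here $\langle v,\varphi_m\rangle\in\{0,\eta_m\}$, so the inner product is at least $-\eta_m^2+\eta_m^2=0$.

*Step 2: an infinite legal path.* For $q=0,1,\dots$, apply Step 1 with $(e,e')=(e_q,e_{q+1})$, $\theta=2^{-q-1}$ and new vectors $\varphi_m$. All these vectors belong to one orthonormal basis of a space $E$. Scale the pieces so that they join, and prefix the edge $[0,e_0]$ with colour 1. For odd $q$, rename the colours 2, 3, 4 as 5, 6, 7.

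Two different pieces that share a colour other than 1 lie in orthogonal subspaces. Hence the whole path is legal. Its norm is bounded by $\varrho=\prod_{q\ge0}(1+2^{1-q})<\infty$.

For $i\le7$, let $Q_i$ be the closed convex cone generated by the endpoints of the edges of colour $i$. Let $Q_8=\{0\}$. Put $H=E\oplus\ell_2$, where $\ell_2$ has the orthonormal basis $g_1,g_2,\dots$.

*Step 3: the trajectory.* An *$i$-step* is a passage from $x$ to $x^+\ne x$ such that
$$\langle x^+-x,x^+\rangle=0,\qquad \langle x^+-x,v\rangle\ge0\quad(v\in Q_i).$$
It satisfies $\|x^+\|^2=\|x\|^2-\|x^+-x\|^2$ and
$$\|x^+-v\|^2\le\|x-v\|^2-\|x^+-x\|^2,\qquad v\in Q_i. \tag{3.8}$$

Suppose that $x=w+sg_q$, where $w$ lies on an edge of colour $i$, $s>0$ and $\|x\|>2\varrho$. Then $s^2>3\varrho^2$. Advance along the edge by a vector $d$ with $0<\|d\|\le\frac12$. Since $0\le\langle d,w+d\rangle\le\varrho\|d\|\le s^2/4$, there is $s^+\in[s/2,s]$ with
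$$s^+(s-s^+)=\langle d,w+d\rangle .$$
Then $x^+=w+d+s^+g_q$ defines an $i$-step, and $\|x^+-x\|^2\le5\|d\|^2$. By subdividing finely, we can therefore traverse any finite part of the path with an arbitrarily small loss of norm.

Also, if $x\perp g_{q+1}$, we can turn $x$ into a positive multiple of $g_{q+1}$ by $n$ successive projections onto lines making angles $\pi/(2n)$ in the plane of $x$ and $g_{q+1}$. These are $8$-steps. They multiply the norm by $\cos^n(\pi/(2n))$, which tends to $1$.

Put $L=16\varrho^2$, $u=Le_0$, $\vartheta_q=1/(L(q+2))$ and $\lambda_q=(1-L\vartheta_q)/(1-\vartheta_q)\in(0,1)$. Round $q\ge1$ starts at a positive multiple of $g_q$ of norm greater than $2\varrho$, and proceeds as follows.

1. Follow the first edge from $0$ to $\lambda_qe_0$.
2. Replace $x$ by $(1-\vartheta_q)x+\vartheta_qu$. Its $E$-component is $e_0$.
3. Follow the path from $e_0$ to the end of piece $q$.
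4. Turn to a positive multiple of $g_{q+1}$ by $8$-steps.

Since $L\vartheta_q\le\frac12$, the second operation gives a squared norm of at least $(1-2\vartheta_q)\|x\|^2+\vartheta_qL>4\varrho^2$. So the subdivisions can be chosen to keep the norm above $2\varrho$ forever. The trajectory is bounded, because the steps decrease the norm and the second operation is a convex combination with $u$.

*Step 4: the mappings.* For each $i$, the starting points of the $i$-steps are pairwise distinct. Those of round $q$ have a nonzero $g_q$-component, and those of later rounds have none. Within a round the norm strictly decreases, except at the second operation. The $1$-steps before and after that operation start at points whose $E$-components have norm $<1$ and $\ge1$, respectively.

We may therefore define $U_ix=x^+$ at these starting points and $U_ix=P_{Q_i}x$ elsewhere. The starting points lie outside $E$, so $F(U_i)=Q_i\ni0$. By (3.8) and (2.1), $U_i$ is firmly quasi-nonexpansive.

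Let $y_n\rightharpoonup y$ and $y_n-U_iy_n\to0$. If infinitely many $y_n$ are not starting points of $i$-steps, their distances to $Q_i$ tend to zero, and $y\in Q_i$. Otherwise their round numbers tend to infinity, since each round has finitely many steps, all nonzero. For $i\le7$, $y_n$ is then a point of $Q_i$ plus a weakly null term. For $i=8$, $y_n$ lies in the span of $e_{q+1},g_q,g_{q+1}$ with $q\to\infty$, so it is weakly null. In both cases $y\in Q_i$. This proves (i).

Merge the second operation of round $q$ with the next step, using $t_k=\vartheta_q$ there and $t_k=0$ elsewhere. Taking the rounds as blocks gives (ii). The iterates at the starts of the rounds converge weakly to $0$. The iterates just before the second operation converge weakly to $e_0$. This proves (iii). □

## 4. Applications

In this section $f$ is a contraction of $H^*$, and $t_k$ and $\gamma_k$ satisfy the requirements of (A2). We use the classical fact that $I-S$ is demiclosed for every nonexpansive $S$ on a Hilbert space [4].

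### (a) Split equality problem

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. The projections $P_C$ and $P_Q$ are nonexpansive and firmly quasi-nonexpansive. Theorem 3.3 with $\mu=\nu=-1$ gives the following result.

**Theorem 4.1.** *Suppose that $\Omega=\{(x,y)\in C\times Q:Ax=By\}$ is nonempty. Take $U=P_C$, $T=P_Q$ and $\alpha_k,\beta_k\in[-1+\epsilon,1]$ in (1.2), and assume (C). The iterates converge weakly to a point of $\Omega$ if $\sum t_k<\infty$, and strongly to the fixed point of $P_\Omega f$ if $\sum t_k=\infty$.*

### (b) Null point problem

Let $M_1$ and $M_2$ be maximal monotone operators on $H_1$ and $H_2$. Their resolvents are firmly nonexpansive, and the fixed points of the resolvents are the zeros of the operators. Theorem 3.3 again applies with $\mu=\nu=-1$.

**Theorem 4.2.** *Suppose that $\Omega=\{(x,y):0\in M_1x,\ 0\in M_2y,\ Ax=By\}$ is nonempty. Take $U=(I+M_1)^{-1}$, $T=(I+M_2)^{-1}$ and $\alpha_k,\beta_k\in[-1+\epsilon,1]$ in (1.2), and assume (C). Then the conclusions of Theorem 4.1 hold.*

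### (c) Quasi-pseudocontractive mappings

A mapping $S$ is quasi-pseudocontractive if it satisfies the inequality in Definition 2.1(i) with $\mu=1$. Suppose that $S$ is also $L$-Lipschitz, and let $0<\eta<1/(1+\sqrt{1+L^2})$. It is known [8, 20] that
$$S_\eta=S\big((1-\eta)I+\eta S\big)$$
is $(1-\eta)$-demicontractive and that $F(S_\eta)=F(S)$. Moreover, $(1-\eta L)\|x-Sx\|\le\|x-S_\eta x\|$. Hence $I-S_\eta$ is demiclosed at the origin whenever $I-S$ is, and Theorem 3.3 gives our last result.

**Theorem 4.3.** *Let $U,T$ be $L$-Lipschitz and quasi-pseudocontractive, with $I-U$ and $I-T$ demiclosed at the origin, and let the solution set $\Omega$ of (1.1) be nonempty. For $\eta$ as above, use $U_\eta,T_\eta$ in place of $U,T$ in (1.2). Take $\alpha_k,\beta_k\in[1-\eta+\epsilon,1]$ and assume (C). Then the conclusions of Theorem 4.1 hold.*

## References

[1] I. Amemiya, T. Ando, *Convergence of random products of contractions in Hilbert space*, Acta Sci. Math. (Szeged), **26** (1965), 239–244.

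[2] H. H. Bauschke, J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., **38** (1996), 367–426.

[3] P. A. Borodin, E. Kopecká, *Weak limits of consecutive projections and of greedy steps*, Proc. Steklov Inst. Math., **319** (2022).

[4] F. E. Browder, *Semicontractive and semiaccretive nonlinear mappings in Banach spaces*, Bull. Amer. Math. Soc., **74** (1968), 660–665.

[5] A. Cegielski, R. Zalas, *Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators*, Numer. Funct. Anal. Optim., **34** (2013), 255–283.

[6] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8** (1994), 221–239.

[7] Y. Censor, A. Segal, *The split common fixed point problem for directed operators*, J. Convex Anal., **16** (2009), 587–600.

[8] S.-S. Chang, L. Wang, L.-J. Qin, *Split equality fixed point problem for quasi-pseudo-contractive mappings with applications*, Fixed Point Theory Appl., **2015** (2015).

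[9] P. L. Combettes, *Strong convergence of block-iterative outer approximation methods for convex optimization*, SIAM J. Control Optim., **38** (2000), 538–565.

[10] P. L. Combettes, J.-C. Pesquet, *Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping*, SIAM J. Optim., **25** (2015), 1221–1248.

[11] J. M. Dye, S. Reich, *Unrestricted iterations of nonexpansive mappings in Hilbert space*, Nonlinear Anal., **18** (1992), 199–207.

[12] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), 35–61.

[13] E. Kopecká, V. Müller, *A product of three projections*, Studia Math., **223** (2014), 175–186.

[14] A. Moudafi, *Alternating CQ-algorithms for convex feasibility and split fixed-point problems*, J. Nonlinear Convex Anal., **15** (2014), 809–818.

[15] A. Moudafi, E. Al-Shemas, *Simultaneous iterative methods for split equality problem*, Trans. Math. Program. Appl., **1** (2013), 1–11.

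[16] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

[17] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc., **135** (2007), 99–106.

[18] Y. Wang, X. Fang, *Viscosity approximation methods for the multiple-set split equality common fixed-point problems of demicontractive mappings*, J. Nonlinear Sci. Appl., **10** (2017).

[19] Y. Wang, T. H. Kim, *Simultaneous iterative algorithm for the split equality fixed-point problem of demicontractive mappings*, J. Nonlinear Sci. Appl., **10** (2017).

[20] Y. Yao, Y.-C. Liou, J.-C. Yao, *Split common fixed point problem for two quasi-pseudo-contractive operators and its algorithm construction*, Fixed Point Theory Appl., **2015** (2015).

[21] J. Zhao, *Solving split equality fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operators norms*, Optimization, **64** (2015), 2619–2630.
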